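\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Point-to-Subspace Query in $\ell^1$: A Short Proof via Basic Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that, among $n$ subspaces of dimension $r$, one is closer to a query point in $\ell^1$ than all the others by a factor $\eta>1$. Sun, Zhang and Wright proved that this subspace stays nearest, with constant probability, after a random Cauchy projection to $O((r\log n)^{1/\alpha})$ dimensions, for any $\alpha<1-1/\eta$. We give a short elementary proof. An $\ell^1$ regression with $r$ unknowns has a solution that fits $r$ equations exactly, so the projected solution is determined by $r$ rows of the projection. Conditioning on these rows reduces the problem to a single vector. No nets, well-conditioned bases or limit theorems are needed. The argument also reaches the endpoint $\alpha=1-1/\eta$, replaces $r\log n$ by $r\log(er)+\log n$, and gives any prescribed success probability below one (Theorem~\ref{thm:main}).
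\end{abstract}

\noindent\textbf{Key words.} nearest subspace search, $\ell^1$ regression, Cauchy projection, basic solutions, sample compression

\smallskip
\noindent\textbf{AMS subject classifications.} 68W20, 15B52, 60E15

\section{Introduction}

A common approach to visual recognition represents each object by a low-dimensional subspace of image space and labels a new image by the subspace nearest to it. If some pixels may be grossly corrupted, the $\ell^1$ norm is a natural measure of nearness. This leads to the following task.

\begin{problem}\label{prob:main}
For a query $\mb q\in\R^D$ and $r$-dimensional linear subspaces $\mc S_1,\dots,\mc S_n\subset\R^D$, find the index $i$ that minimizes $\dist(\mb q,\mc S_i)=\min_{\mb v\in\mc S_i}\|\mb q-\mb v\|_1$.
\end{problem}

Solving it directly takes $n$ regressions with $D$ equations each. Sun, Zhang and Wright~\cite{SZW} proposed first multiplying the data by a $d\times D$ matrix $\mb P$ of iid Cauchy entries. Their main result \cite[Theorem~2.1]{SZW} assumes that $n>r$ and that the nearest subspace beats all others by a factor $\eta>1$. It states that for each fixed $0<\alpha<1-1/\eta$, some $d=O((r\log n)^{1/\alpha})$ preserves the nearest subspace with positive constant probability. A proof has to answer two questions.

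First, \emph{how does $\mb P$ change the length of one vector?} This is a question about a sum of independent scalar variables. In \cite{SZW} the upper tail is handled by the generalized central limit theorem and a numerical value of a stable distribution function. The lower tail is handled by Chernoff bounds at a grid of thresholds.

Second, \emph{why does no point of a distant subspace land close to the query?} This is the main difficulty, since there are infinitely many points to control. In \cite{SZW} they are discretized by an $\varepsilon$-net. Passing from the net to the subspace requires an upper bound on the norm of the heavy-tailed matrix $\mb P$ on each subspace. That bound comes from an Auerbach basis and a further truncation argument, and the parameters of these steps must then be balanced.

\paragraph{This paper.} We answer the second question without approximating anything. The projected distance is attained at one of $\binom dr$ explicit points, each depending on only $r$ rows of $\mb P$. To the other $d-r$ rows such a point is a fixed vector, so a union bound reduces the second question to the first. For the first question, two moments of one truncated variable control both tails. The proof is self-contained, apart from textbook facts such as the stability of the Cauchy law and the inequalities of Markov and Chebyshev.

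\paragraph{Relationship to existing work.} The algorithm and the plan of its analysis, which is to limit expansion for the nearest subspace and contraction for the rest, are those of \cite{SZW}. For points in place of subspaces, this asymmetric use of Cauchy projections is due to Indyk \cite[Theorem~5]{Indyk}, who also analyzed it by truncation; see \cite{EMP} for an extension to doubling sets. The combination of a net and a well-conditioned basis comes from Sohler and Woodruff~\cite{SW}. Wang and Woodruff~\cite{WW} avoid the basis in their constant-distortion Cauchy embedding, but they keep the net and use doubly exponentially many rows.

The ingredients of our proof are classical. That $\ell^1$ regression has a \emph{basic solution}, which fits as many equations as there are unknowns, is a standard fact of linear programming; see Koenker and Bassett~\cite{KB}. A union bound over the few samples that determine a solution is the sample compression argument of Littlestone and Warmuth~\cite{LW}, used for random convex programs by Calafiore and Campi~\cite{CC}. Our scalar lower tail estimate follows Maurer's method for nonnegative summands~\cite{Maurer}. The contribution here is to apply compression to the rows of a Cauchy projection (Lemma~\ref{lem:compress}), which we have not seen done before.

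\paragraph{Notation.} We write $[k]=\{1,\dots,k\}$ and use $\equiv_d$ for equality in law. Logarithms are natural, and all distances are in $\ell^1$. For $I\subset[d]$, the matrix $\mb P_I$ consists of the rows of $\mb P$ indexed by $I$.

\section{The Algorithm and Main Result}

The procedure under study is one round of the search in \cite{SZW}.
\begin{center}
\begin{tabular}{p{0.88\linewidth}}
\hline
\textbf{Preprocessing}: Draw an iid Cauchy matrix $\mb P\in\R^{d\times D}$ and store $\mb P\mc S_1,\dots,\mb P\mc S_n$.\\
\textbf{Search}: Given $\mb q$, report an index $i$ minimizing $\dist(\mb P\mb q,\mb P\mc S_i)$.\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
Let $\eta>1$ and $\delta\in(0,1)$, and put $\beta=1-1/\eta$. There is a constant $A=A(\eta,\delta)\ge1$ for which the following holds. Let $n\ge2$, let $\mc S_1,\dots,\mc S_n\subset\R^D$ be linear subspaces of dimension $r\ge1$, and let $\mb q\in\R^D$ satisfy
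\[
\mb q\notin\mc S_i\quad\text{and}\quad \dist(\mb q,\mc S_i)\ge\eta\,\dist(\mb q,\mc S_1)\qquad(2\le i\le n).
\]
If $\mb P\in\R^{d\times D}$ has iid standard Cauchy entries and
\begin{equation}\label{eq:d}
d\ \ge\ (AL)^{1/\beta},\qquad\text{where } L=r\log(er)+\log n,
\end{equation}
then, with probability at least $1-\delta$,
\begin{equation}\label{eq:success}
\dist(\mb P\mb q,\mb P\mc S_1)<\dist(\mb P\mb q,\mb P\mc S_i)\qquad(2\le i\le n).
\end{equation}
\end{theorem}

This contains \cite[Theorem~2.1]{SZW}. Indeed, if $n>r$ then $L\le r+r\log n+\log n\le4r\log n$. Hence $d=\lceil(4Ar\log n)^{1/\alpha}\rceil$ satisfies \eqref{eq:d} for every $0<\alpha\le1-1/\eta$, and $\delta=1/2$ gives constant success probability.

The condition $\mb q\notin\mc S_i$ is implicit in \cite{SZW}, where ties are excluded. If it fails, the gap condition puts $\mb q$ in both $\mc S_1$ and $\mc S_i$, and these subspaces are tied under every projection. The case $\mb q\in\mc S_1$ alone is allowed. We have not tried to optimize $A$, and we make no claim about lower bounds on $d$.

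\section{A Sketch of the Analysis}\label{sec:sketch}

This section states the three lemmas behind Theorem~\ref{thm:main}. The appendices give the complete proof.

Rescaling $\mb P$ does not affect \eqref{eq:success}. To simplify constants, \emph{from now on the entries of $\mb P$ are $\pi/2$ times standard Cauchy variables.} Let $X,X_1,X_2,\dots$ be independent copies of the absolute value of an entry, and put
\[
Z_m=X_1+\dots+X_m .
\]
By the stability of the Cauchy law, any submatrix $\mb Q$ formed by $m$ specified rows of $\mb P$ satisfies
\begin{equation}\label{eq:stable}
\|\mb Q\mb w\|_1\equiv_d\|\mb w\|_1\,Z_m\qquad\text{for each fixed }\mb w\in\R^D.
\end{equation}
The typical size of $Z_d$ is $d\log d$. We show that the ``good'' distance, to $\mc S_1$, is multiplied by little more than this, while each ``bad'' distance is multiplied by more than a $1/\eta$ fraction of the same bound.

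\subsection{Limiting expansion for the good subspace}

For an upper bound it suffices to follow one point, namely a point of the subspace nearest to $\mb q$ before projection.

\begin{lemma}\label{lem:expand}
For any subspace $\mc S$, any point $\mb q$ and any $K\ge1$,
\[
\prob{\dist(\mb P\mb q,\mb P\mc S)>d\,(\log d+2K)\,\dist(\mb q,\mc S)}\le 3/K .
\]
\end{lemma}

\subsection{Limiting contraction for the bad subspaces}

For a lower bound we follow a point that is nearest \emph{after} projection. This point depends on $\mb P$, so \eqref{eq:stable} does not apply to it directly. But it can be chosen so that $r$ coordinates of the projected residual vanish, and then the corresponding $r$ rows determine it. We give up those rows and pay for the number of ways to choose them.

\begin{lemma}[Reduction to one vector]\label{lem:compress}
Let $\mc S$ be a subspace of dimension $r$, with $1\le r<d$, and let $\mb q\notin\mc S$. For every $t\ge0$,
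\[
\prob{\dist(\mb P\mb q,\mb P\mc S)\le t\,\dist(\mb q,\mc S)}\le\binom dr\,\prob{Z_{d-r}\le t}.
\]
\end{lemma}

The binomial factor is absorbed by the light lower tail of the sum.

\begin{lemma}[Lower tail]\label{lem:lower}
For $0\le r<d$ and $s\ge0$,
\[
\prob{Z_{d-r}\le sd}\le\exp\left(r-d\,e^{-s-3}\right).
\]
\end{lemma}

The gap allows us to take $s$ close to $(\log d)/\eta$. Then $de^{-s}$ has order $d^{1-1/\eta}$, which has to exceed the cost $r\log(ed)+\log n$ of the union bounds. This gives \eqref{eq:d}.

\begin{remark}
Without a gap assumption, the same $d$ gives an $\eta$-approximate nearest subspace with probability at least $1-\delta$. To see this, apply Theorem~\ref{thm:main} to one nearest subspace together with those, if any, that are more than $\eta$ times as far away.
\end{remark}

\appendix

\section{Preliminaries}

A standard Cauchy variable has density $1/(\pi(1+x^2))$ and characteristic function $e^{-|u|}$. If $C_1,\dots,C_D$ are independent copies, multiplying characteristic functions gives $\sum_k w_kC_k\equiv_d\|\mb w\|_1C_1$. Applying this to each row proves \eqref{eq:stable}.

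The density of $X$ on $(0,\infty)$ is $1/(x^2+\pi^2/4)$, which lies between $1/(x+2)^2$ and $1/x^2$. Therefore
\[
\frac1{x+2}\le\prob{X>x}\le\frac1x\qquad(x>0).
\]
For $M\ge1$ let $Y=\min(X,M)$. Then $\E Y=\int_0^M\prob{X>x}\,dx$ lies between $\log(1+M/2)$ and $1+\log M$, and $\E Y^2=\int_0^M2x\,\prob{X>x}\,dx$. Hence
\begin{equation}\label{eq:moments}
\log M-1\le\E Y\le\log M+1,\qquad \E Y^2\le2M .
\end{equation}

\section{Proof of Lemma~\ref{lem:expand}}

Let $\mb v\in\mc S$ be nearest to $\mb q$. By \eqref{eq:stable},
\[
\dist(\mb P\mb q,\mb P\mc S)\le\|\mb P(\mb q-\mb v)\|_1\equiv_d\dist(\mb q,\mc S)\,Z_d ,
\]
so it suffices to bound $\prob{Z_d>d(\log d+2K)}$. Put $M=Kd$ and $Y_j=\min(X_j,M)$. By \eqref{eq:moments}, $\E Y_j\le\log d+\log K+1\le\log d+K$. Thus, if $Z_d>d(\log d+2K)$, then either some $X_j$ exceeds $M$, or $\sum_{j\le d}(Y_j-\E Y_j)>M$. The first event has probability at most $d/M=1/K$. By Chebyshev's inequality and \eqref{eq:moments}, the second has probability at most $2dM/M^2=2/K$. \qed

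\section{Proof of Lemma~\ref{lem:compress}}

We first recall why basic solutions exist.

\begin{lemma}\label{lem:basic}
On any $r$-dimensional affine subspace $\mc F\subset\R^d$, the $\ell^1$ norm has a minimizer with at least $r$ zero coordinates.
\end{lemma}

\begin{proof}
Choose a minimizer $\mb y$ with as many zero coordinates as possible, and suppose it has fewer than $r$. Then some $\mb z\ne\mb 0$ parallel to $\mc F$ vanishes wherever $\mb y$ does. Among the nonzero numbers $-y_j/z_j$ with $z_j\ne0$, let $\tau$ have the least absolute value. For $|\lambda|\le|\tau|$,
\[
\|\mb y+\lambda\mb z\|_1=\|\mb y\|_1+\lambda\sum_j\sign(y_j)\,z_j .
\]
This affine function of $\lambda$ is minimal at the interior point $0$, so it is constant. Hence $\mb y+\tau\mb z$ is a minimizer with more zero coordinates than $\mb y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
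Let the columns of $\mb B\in\R^{D\times r}$ be a basis of $\mc S$, and let $I$ range over the $r$-element subsets of $[d]$. The polynomial $\det(\mb P_I\mb B)$ in the entries of $\mb P_I$ is not identically zero, as the choice $\mb P_I=\mb B^{\top}$ shows. So almost surely every $\mb P_I\mb B$ is invertible. In that case
\[
\mb w_I=\mb q-\mb B(\mb P_I\mb B)^{-1}\mb P_I\mb q
\]
is the unique $\mb w\in\mb q-\mc S$ with $\mb P_I\mb w=\mb 0$, and the affine subspace $\mb P(\mb q-\mc S)$ has dimension $r$. Lemma~\ref{lem:basic}, applied to this affine subspace, gives
\begin{equation}\label{eq:min}
\dist(\mb P\mb q,\mb P\mc S)=\min_I\|\mb P\mb w_I\|_1 .
\end{equation}

Fix $I$ and condition on $\mb P_I$. The vector $\mb w_I$ is now fixed, and $\|\mb w_I\|_1\ge\dist(\mb q,\mc S)>0$ because $\mb w_I\in\mb q-\mc S$. The rows in $I$ annihilate $\mb w_I$, and the other $d-r$ rows are independent of $\mb P_I$. By \eqref{eq:stable}, the conditional law of $\|\mb P\mb w_I\|_1/\|\mb w_I\|_1$ is that of $Z_{d-r}$. Hence
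\[
\prob{\|\mb P\mb w_I\|_1\le t\,\dist(\mb q,\mc S)}\le\prob{\|\mb P\mb w_I\|_1\le t\,\|\mb w_I\|_1}=\prob{Z_{d-r}\le t}.
\]
A union bound over the $\binom dr$ sets in \eqref{eq:min} finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}

Put $M=e^{s+3}$ and $Y=\min(X,M)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the bounds \eqref{eq:moments} give
\[
\E e^{-X/M}\le\E e^{-Y/M}\le1-\frac{s+2}{M}+\frac1M\le e^{-(s+1)/M}.
\]
By Markov's inequality and independence,
\[
\prob{Z_{d-r}\le sd}\le e^{sd/M}\left(\E e^{-X/M}\right)^{d-r}\le\exp\left(\frac{r(s+1)-d}{M}\right)\le e^{\,r-d/M},
\]
where the last step uses $s+1\le M$. \qed

\section{Summing up: Proof of Theorem~\ref{thm:main}}

Put $K=6/\delta$ and $c=e^{-2K-3}$. Choose $A\ge1$, depending only on $\eta$ and $\delta$, so that
\begin{equation}\label{eq:A}
ca-\frac{2+\log a}{\beta}\ge\log\frac2\delta\qquad\text{for all }a\ge A.
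\end{equation}
By \eqref{eq:d} we may write $d^\beta=aL$ with $a\ge A$. In particular $d\ge L>r$.

Let $s=(\log d+2K)/\eta$, so that $de^{-s-3}\ge cd^\beta$. Apply Lemma~\ref{lem:expand} to $\mc S_1$. Apply Lemmas~\ref{lem:compress} and~\ref{lem:lower} to each other $\mc S_i$, with $t=sd$ and $\binom dr\le d^r$. Outside an event of probability at most
\begin{equation}\label{eq:fail}
\frac\delta2+n\,(ed)^r\exp\left(-c\,d^\beta\right),
\end{equation}
we obtain, for all $i\ge2$,
\[
\dist(\mb P\mb q,\mb P\mc S_1)\le\eta sd\,\dist(\mb q,\mc S_1)\le sd\,\dist(\mb q,\mc S_i)<\dist(\mb P\mb q,\mb P\mc S_i).
\]
This is \eqref{eq:success}.

It remains to bound the second term of \eqref{eq:fail}. We have $\beta\log d=\log r+\log a+\log(L/r)$. Using $\beta<1$, $r\le L$ and $r\log(L/r)\le L$, we get
\[
\log\big(n(ed)^r\big)\le\frac{\log n+r+r\log r+r\log a+r\log(L/r)}{\beta}\le\frac{L\,(2+\log a)}{\beta}.
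\]
By \eqref{eq:A}, that term is therefore at most $(\delta/2)^L\le\delta/2$. \qed

\end{document}
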